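# Model pursuit in the partially linear additive accelerated failure time model: the minimax rate and a computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a departure from linearity can be detected in an accelerated failure time model. The model has a fixed number of additive components of Hölder smoothness $p>1/2$ and $d\ge n$ further sub-Gaussian covariates, of which $s$ have linear effects, with $s\log d=o(n/\log n)$. The design is unknown but well conditioned. The error has an unknown smooth hazard and is independent of the covariates and the censoring time. Censoring may depend on all covariates, subject to a positivity condition, and nonzero effects may be arbitrarily small. We classify the components as zero, linear or nonlinear at separation $n^{-2p/(4p+1)}+s\log d/n$, and prove this rate optimal when $s\le d^{1/2-\epsilon}$. A polynomial-time version attains $(n^{-1/2}+s\log d/n)^{4p/(4p+1)}$. For $s=n^\gamma$ with $1/2<\gamma<1$ and $d=n^{\gamma'}$ with $\gamma'>2\gamma$, improving the latter rate by any power of $n$ in polynomial time would refute the bipartite planted clique conjecture.

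**Keywords** Additive AFT model · Model pursuit · Covariate-dependent censoring · Minimax testing · Planted clique

**Mathematics Subject Classification** 62N03 · 62G10 · 62C20 · 68Q17

## 1 Introduction

Survival studies often record a few exposures of direct interest together with a very large number of molecular measurements. The accelerated failure time (AFT) model describes their effects on the logarithm of the survival time. Before an effect is summarized by one slope, it is necessary to know whether it is linear. Deciding this from the data is called model pursuit.

Zhang et al. (2011) and Huang et al. (2012) gave penalized procedures for uncensored responses, and Lian et al. (2013) treated Cox models with varying coefficients. Liu et al. (2021) developed a double penalized method for the additive AFT model. Their theory requires $o(n^{1/4})$ covariates and censoring that is unrelated to the covariates. They list three directions for further work: rank-based methods under conditionally independent censoring, ultrahigh dimension, and models in which some covariates are known to act linearly. We consider the three together and ask how weak a nonlinear effect can be detected.

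For a single regression function of smoothness $p$, the answer is $n^{-2p/(4p+1)}$ (Ingster 1993). With high-dimensional uncensored data, Yu et al. (2019) obtained minimax estimation rates, and Wahl (2015) studied selection by exhaustive search when every active component is large enough. Without such a signal condition, Mitra and Zhang (2016), Janková et al. (2020), Gregory et al. (2021) and Guo et al. (2021) developed inference for groups of coefficients, goodness of fit and additive components. For censored data, Okuno et al. (2026) studied debiased estimation in partially linear AFT models. To our knowledge, the optimal separation for testing linearity with $s\gg\sqrt n$ nuisance effects and an unknown design has not been determined, even without censoring.

The natural benchmark is a single linear coefficient. For uncensored data its minimax rate is $n^{-1/2}+s\log d/n$, and this rate is attained in polynomial time (Javanmard and Montanari 2014; Cai and Guo 2017). We show that linearity behaves differently. Under the conditions of Sect. 4 there are two rates,

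$$
\rho_{\rm stat}=n^{-2p/(4p+1)}+\frac{s\log d}{n},\qquad 
\rho_{\rm poly}=\Big(\frac1{\sqrt n}+\frac{s\log d}{n}\Big)^{4p/(4p+1)}. \tag{1}
$$

Our contributions are as follows. Firstly, $\rho_{\rm stat}$ is attained with an unknown error law and an unknown covariate-dependent censoring law, and it is minimax when $s\le d^{1/2-\epsilon}$. No inverse covariance matrix is assumed to be sparse. Secondly, $\rho_{\rm poly}$ is attained by linear and semidefinite programming. It equals Ingster's rate when $s\log d\lesssim\sqrt n$. Finally, when $s\gg\sqrt n$ is a power of $n$ and $d$ is a power of $n$ exceeding $s^2$, the exponent of $\rho_{\rm poly}$ is optimal among polynomial-time methods under the bipartite planted clique conjecture. In that range the two rates differ by a power of $n$.

Several ingredients are borrowed.

- The pilot estimator uses the Gehan loss (Fygenson and Ritov 1994; Cai et al. 2009), analysed by the convexity argument of van de Geer (2008).
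- The correction step combines the martingale scores of Tsiatis (1990) with balancing weights in the manner of Javanmard and Montanari (2014).
- Estimating a squared norm from independent subsamples goes back at least to Bickel and Ritov (1988).
- The semidefinite constraint comes from sparse principal component analysis (d'Aspremont et al. 2007; Berthet and Rigollet 2013).
- The statistical lower bound adapts the priors of Ingster (1993) and Cai and Guo (2017). The reduction uses the Gaussianization device of Ma and Wu (2015) and Brennan et al. (2018). Gao et al. (2017) proved a related barrier for sparse canonical correlation analysis.

Sect. 2 describes the estimation procedures and Sect. 3 the algorithm. Sect. 4 states the results, and Sect. 5 contains some remarks. All proofs are in the Appendix.

## 2 Estimation procedures

Let $T$ and $C$ be the logarithms of the failure and censoring times, with $C=+\infty$ allowed. We observe $n$ independent copies of $(Y,\delta,X,Z)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$, $X\in[0,1]^q$ and $Z\in\mathbb R^d$. The model is

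$$
T=\eta(X,Z)+\varepsilon,\qquad \eta(X,Z)=\sum_{j=1}^q g_j(X_j)+\beta^TZ,\qquad \int_0^1g_j=0. \tag{2}
$$

The intercept is part of $\varepsilon$, and $q$ is fixed. We write $\|\cdot\|$ for the Euclidean norm and for the norm of $L^2[0,1]$. The nonlinearity of the $j$th effect is $\nu_j=\min_{a,b}\|g_j-a-bx\|$.

A pursuit rule partitions $\{1,\dots,q\}$ into sets $\widehat M_1,\widehat M_2,\widehat M_3$ of nonlinear, linear and null effects. We call its output **$\rho$-correct** if, for every $j$,

$$
\nu_j=0\Rightarrow j\notin\widehat M_1,\quad g_j=0\Rightarrow j\in\widehat M_3,\quad
\nu_j\ge\rho\Rightarrow j\in\widehat M_1,\quad \|g_j\|\ge\rho\Rightarrow j\notin\widehat M_3 .
$$

Such an output makes no false discovery and finds every feature of size at least $\rho$, whatever the sizes of the other effects.

Let $\mathcal P_k$ be the space of piecewise polynomials of degree at most $\lceil p\rceil$ on $k$ equal subintervals of $[0,1]$ that have integral zero. Let $\Pi_k$ be the orthogonal projection onto it. We use three resolutions $k_0,m,k$, all powers of two, with $m\le k$. Let $B(X)\in\mathbb R^K$, where $K\asymp k$, collect an orthonormal basis of $\mathcal P_k$ evaluated at each $X_j$. Let $\theta$ be the coefficient vector of $(\Pi_kg_1,\dots,\Pi_kg_q)$. Projections act on coefficient vectors componentwise.

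The sample is split into $J+3$ equal blocks, where $J$ depends only on $p$. In formulas that concern one block we write $n$ for its size, which affects only constants.

We begin with a pilot estimator. Divide the first block into disjoint pairs $(i,i')$. For $f_j\in\mathcal P_{k_0}$ and $b\in\mathbb R^d$, put $e_i=Y_i-\sum_jf_j(X_{ij})-b^TZ_i$, and minimize

$$
\frac2n\sum_{(i,i')}\big\{\delta_i(e_{i'}-e_i)_++\delta_{i'}(e_i-e_{i'})_+\big\}+\tau\|b\|_1 . \tag{3}
$$

On each subinterval, the coefficients of $f_j$ in the Legendre polynomials of mean square one are restricted to $[-L,L]$, where $L$ is the constant of Sect. 4. Denote the minimizing functions by $\hat f_j$. Let $\hat\beta$ retain the $s$ entries of the minimizing $b$ that are largest in absolute value.

We next correct a current estimate $\hat\theta$ on a new block. Set $\hat e_i=Y_i-\hat\theta^TB(X_i)-\hat\beta^TZ_i$ and $R_i(t)=I(\hat e_i\ge t)$. Let $\mathbf B$ and $\mathbf Z$ have rows $B(X_i)^T$ and $Z_i^T$. For each $t\le0$ we seek an $n\times K$ matrix $U=U(t)$, with rows $U_i^T$, such that

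$$
\begin{gathered}
U_i=0\ \text{ if }R_i(t)=0,\qquad U^T\mathbf 1=0,\qquad \|U\|_{\rm op}\le A\sqrt n,\\
\|U^T\mathbf B/n-I\|_{\rm op}\le A\omega_0,\qquad U^T\mathbf Z/n\in\mathcal K(A\omega).
\end{gathered}\tag{4}
$$

We take the solution of least Frobenius norm, and put $U(t)=0$ if there is none. The two versions of the method use the convex sets

$$
\begin{aligned}
\mathcal K_{\rm stat}(\omega)&=\{E:\ \|Eb\|\le\omega\|b\|\text{ for all $2s$-sparse }b\},\\
\mathcal K_{\rm poly}(\omega)&=\{E:\ E^TE\preceq\omega^2I+\Upsilon\text{ for some symmetric $\Upsilon$ with }\max_{j,l}|\Upsilon_{jl}|\le\omega^2/s\}.
\end{aligned}
$$

Since $\|b\|_1^2\le2s\|b\|^2$ for $2s$-sparse $b$, we have $\mathcal K_{\rm poly}(\omega)\subset\mathcal K_{\rm stat}(\sqrt3\,\omega)$. With $w(t)=\min\{1,(-t)_+\}$, the corrected estimate is

$$
\tilde\theta=\hat\theta-\frac1{n\hat\Lambda}\sum_i\delta_iw(\hat e_i)U_i(\hat e_i),\qquad
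\hat\Lambda=\max\Big\{\frac1{2L},\ \sum_i\frac{\delta_iI(-1<\hat e_i\le0)}{\sum_{i'}R_{i'}(\hat e_i)}\Big\}. \tag{5}
$$

**Remark 1** The weights are recomputed on every risk set. They therefore balance the covariates among the subjects who remain under observation, and no model for censoring is needed. They are also predictable in $t$, so the noise in (5) is a martingale although the weights depend on the responses.

## 3 Computational algorithm

### 3.1 The algorithm

**Step 1** Solve (3) on the first block. Let $\hat\theta$ be the coefficient vector of $(\Pi_m\hat f_j)_{j\le q}$.

**Step 2** On each of the next $J$ blocks in turn, compute (5) and replace $\hat\theta$ by $\Pi_m\tilde\theta$.

**Step 3** Compute (5) separately on the last two blocks, obtaining $\tilde\theta^{a}$ and $\tilde\theta^{b}$. Let $P_j$ project onto the $j$th component, and let $P_j^\perp$ project onto its part orthogonal to linear functions. Put

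$$
\hat\nu_j=\langle P_j^\perp\tilde\theta^{a},P_j^\perp\tilde\theta^{b}\rangle_+^{1/2},\qquad 
\hat\sigma_j=\langle P_j\tilde\theta^{a},P_j\tilde\theta^{b}\rangle_+^{1/2}.
$$

Assign $j$ to $\widehat M_1$ if $\hat\nu_j>A_1\rho$. Otherwise assign it to $\widehat M_2$ if $\hat\sigma_j>A_1\rho$, and to $\widehat M_3$ if not.

Problem (3) is a linear program, and (4) is solved at most $n$ times per block. By a Schur complement, (4) with $\mathcal K_{\rm poly}$ is a system of linear matrix inequalities of polynomial size. Exact solutions are unnecessary. The proofs apply to any solver whose output is zero or satisfies (4) with $2A$, and is of the second kind whenever (4) is feasible with $A$. This version therefore runs in time polynomial in $n$ and $d$. The version with $\mathcal K_{\rm stat}$ involves a search over supports.

### 3.2 Tuning parameter selection

Let $\rho$ be $\rho_{\rm stat}$ or $\rho_{\rm poly}$, according to the version. Let $k_0,m,k$ be the smallest powers of two exceeding $n^{1/(4p)}$, $\rho^{-1/(2p)}$ and $\rho^{-1/p}$, respectively. Put

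$$
r^2=\frac1{\sqrt n}+\frac{s\log d}{n},\qquad \omega_0^2=\frac{k\log n}{n},\qquad
\omega^2=\begin{cases}\omega_0^2+r^2&\text{for }\mathcal K_{\rm stat},\\ \omega_0^2+\sqrt k\,r^2&\text{for }\mathcal K_{\rm poly}.\end{cases}
$$

Take $\tau=A_0\sqrt{\log d/n}$, and let $J$ be the least integer with $2^J\{1-1/(2p)\}\ge1$. The numbers $A,A_0,A_1$ are sufficiently large constants.

## 4 Asymptotic properties

Let $\lambda$ be the hazard function of $\varepsilon$. Fix $p>1/2$, $q\ge1$ and $L\ge1$. We use the following conditions.

**(C1)** Each $g_j$ has Hölder norm of order $p$ at most $L$, where the norm includes $\|g_j\|_\infty$. The vector $\beta$ has at most $s$ nonzero entries.

**(C2)** $X$ has a density between $1/L$ and $L$ on $[0,1]^q$. For every unit vector $b$, $E[\exp\{(b^TZ)^2/L^2\}\mid X]\le2$ and $\mathrm{Var}(b^TZ\mid X)\ge1/L$.

**(C3)** $\varepsilon$ is independent of $(X,Z,C)$ and has a density bounded by $L$. On $(-\infty,1]$, $\lambda$ is twice differentiable and $|\lambda|+|\lambda'|+|\lambda''|\le L/(1+t^2)$. Moreover, $\lambda\ge1/L$ on $[-1,1]$.

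**(C4)** $P\{C\ge\eta(X,Z)+1\mid X,Z\}\ge1/L$.

**(C5)** $d\ge n$, $s\ge1$ and $s\log d=o(n/\log n)$.

Condition (C1) puts no lower bound on any effect. Condition (C2) requires neither smoothness of the design nor sparsity of its inverse covariance matrix. Condition (C3) includes conditional independence of $T$ and $C$ given the covariates. For large $L$, its regularity part covers normal, logistic and extreme value errors. Condition (C4) is the only restriction on the law of $C$ given the covariates, and it does not require follow-up to reach the upper tail of $T$. Any other known window can replace $[-1,1]$ after an affine change of the log-time scale.

Let $\mathcal M_n$ be the class of laws satisfying (C1)–(C4). The risk of a pursuit rule is

$$
\mathcal R_n(\rho)=\sup_{P\in\mathcal M_n}P(\text{the output is not $\rho$-correct}).
$$

**Theorem 1** *Suppose (C5) holds and let $\alpha\in(0,1)$. There are constants $A,A_0,A_1$, depending only on $p,q,L,\alpha$, such that*

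$$
\limsup_{n\to\infty}\sup_{P\in\mathcal M_n}P\Big(\max_j\big\{|\hat\nu_j-\nu_j|+\big|\hat\sigma_j-\|g_j\|\big|\big\}>A_1\rho\Big)\le\alpha
$$

*in each of the following cases:*

*(i) $\mathcal K=\mathcal K_{\rm stat}$ and $\rho=\rho_{\rm stat}$;*

*(ii) $\mathcal K=\mathcal K_{\rm poly}$ and $\rho=\rho_{\rm poly}$.*

*In particular, $\limsup_n\mathcal R_n(3A_1\rho)\le\alpha$ in both cases.*

The lower bounds require $L\ge L_0$, where $L_0$ is an absolute constant large enough to admit the Gaussian models of Lemma 4.

**Theorem 2** *Suppose (C5) holds, $L\ge L_0$, and $s\le d^{1/2-\epsilon}$ for some fixed $\epsilon>0$. For every $\alpha>0$ there is $c>0$ such that every sequence of pursuit rules satisfies $\liminf_n\mathcal R_n(c\rho_{\rm stat})\ge1/2-\alpha$.*

In the bipartite planted clique problem ${\rm BPC}(M,d,\kappa,s)$, one observes an $M\times d$ binary matrix. Under the null hypothesis its entries are independent fair bits. Under the alternative, a uniformly chosen $\kappa\times s$ submatrix is then set to one. A test *solves* a sequence of these problems if the upper limit of the sum of its two error probabilities is less than one.

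The bipartite planted clique conjecture (see Brennan and Bresler 2020) states that no randomized polynomial-time test does so when $M$ and $d$ are polynomially related, $\kappa=o(\sqrt M)$ and $s=o(\sqrt d)$. As is customary, algorithms may use real arithmetic and draw uniform and normal variables.

**Theorem 3** *Let $L\ge L_0$, $s=\lfloor n^\gamma\rfloor$ and $d=\lfloor n^{\gamma'}\rfloor$, where $1/2<\gamma<1$ and $\gamma'>2\gamma$. Suppose that a polynomial-time pursuit rule satisfies $\limsup_n\mathcal R_n(n^{-\zeta}\rho_{\rm poly})<1/2$ for some $\zeta>0$. Then the bipartite planted clique conjecture is false.*

Theorems 1 and 2 determine the minimax separation up to constants. For $s=n^\gamma$ and polynomial $d$ as in Theorem 3, the exponents of $1/n$ in the statistical and the polynomial-time rates are

$$
\min\Big\{\frac{2p}{4p+1},\,1-\gamma\Big\}\qquad\text{and}\qquad\frac{4p}{4p+1}(1-\gamma).
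$$

The first is strictly larger for every $\gamma\in(1/2,1)$. For example, take $p=1$ and $s=n^{3/5}$. Up to a logarithm, nonlinearity of size $n^{-2/5}$ is detectable, just as if there were no other covariates. Under the conjecture, polynomial-time methods need size $n^{-8/25-o(1)}$.

Both lower bounds are proved with uncensored data. Thus censoring of the kind allowed by (C3) and (C4) changes neither rate. The lower bounds also hold for any larger class of additive models, including one in which the effects of $Z$ are not known to be linear.

## 5 Concluding remarks

The gap has a simple source. Many weak linear effects, each undetectable by itself, can jointly mask a nonlinear effect. Removing this confounding at resolution $k$ requires a bound on the action of a $K\times d$ matrix on sparse vectors. The semidefinite certificate loses a factor $k^{1/4}$, and Theorem 3 shows that, under the conjecture, this loss is unavoidable up to subpolynomial factors. The hard instances have very small nonzero coefficients, so they do not conflict with selection consistency under minimum signal conditions.

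The results have some limitations. The number of possibly nonlinear components is fixed and the errors are independent of the covariates, whereas Liu et al. (2021) allow a slowly growing number of components and heteroscedastic errors. The tuning uses $p$, $s$, $L$ and a known follow-up window. The constants are conservative, and we have not studied finite-sample performance. Finally, we do not derive the rectangular conjecture used in Theorem 3 from the ordinary planted clique conjecture.

## Appendix: Proofs

We argue along an arbitrary sequence of laws in $\mathcal M_n$, with $n$ large. Constants in $\lesssim$ do not depend on $n,d,s$ or the law. In both versions $n^{-2p/(4p+1)}\le\rho\to0$, so $k\lesssim n^{2/(4p+1)}$. Using $p>1/2$, and $k^{1/4}r^2\asymp\rho$ in the polynomial-time version, we obtain

$$
r^2+k^{-p}+m^{-2p}+\omega_0^2+\omega r\lesssim\rho,\qquad \sqrt k/n\lesssim\rho^2,\qquad m\rho\to0,\qquad r^2\log n\to0. \tag{6}
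$$

Piecewise polynomials satisfy $\|B(x)\|^2\lesssim k$, $\|g_j-\Pi_mg_j\|_\infty\lesssim m^{-p}$, and $\|f\|_\infty\lesssim\sqrt m\|f\|$ for $f\in\mathcal P_m$.

Let $W=(1,B(X)^T,Z^T)^T$. For $F=f(X)+b^TZ$, (C2) gives $EF^2\ge\|b\|^2/L$ and $\{Ef(X)^2\}^{1/2}\le(EF^2)^{1/2}+L\|b\|$. Hence the eigenvalues of $EWW^T$ are bounded away from zero and infinity, at every resolution. By (C3), $P(\varepsilon\ge1)\gtrsim1$, and the density of $\varepsilon$ is bounded below on $[-1,1]$.

We use the usual sub-Gaussian, Bernstein and covering bounds (Vershynin 2018), and two further inequalities. The mean of $n$ i.i.d. matrices $G_i$ is within $O(\omega_0)$ of its expectation, with probability $1-O(1/n)$, in the following senses:

- **(a)** in operator norm, if both dimensions are at most $n$ and $\|G_i\|_{\rm op}$, $\|EG_iG_i^T\|_{\rm op}$ and $\|EG_i^TG_i\|_{\rm op}$ are $O(k)$ (Tropp 2012);
- **(b)** in Frobenius norm, in any dimension, if $\|G_i\|_F^2=O(k)$ (Pinelis 1994).

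**Lemma 1** *For sufficiently large $A_0=A_0(p,q,L,\alpha)$, with probability at least $1-\alpha/2$,*
$$\sum_j\|\hat f_j-g_j\|+\|\hat\beta-\beta\|\lesssim r.$$

*Proof* Consider a pair of observations, labelled 1 and 2, and put $o_i=Y_i-\eta_i$, where $\eta_i=\eta(X_i,Z_i)$. For a candidate regression function, let $D$ be its error at the first observation minus its error at the second. The loss of the pair is

$$\delta_1(o_2-o_1+D)_++\delta_2(o_1-o_2-D)_+,$$

which is convex and 1-Lipschitz in $D$. Let $\varphi(D)$ be the conditional expectation, given the covariates, of its increment from $D=0$. Then

$$
\varphi'(D)=P(\delta_1=1,\ o_1<o_2+D)-P(\delta_2=1,\ o_2<o_1-D).
$$

The event $\{\delta_1=1,o_1<o_2\}$ is almost surely $\{\varepsilon_1<\min(\varepsilon_2,C_1-\eta_1,C_2-\eta_2)\}$. Exchangeability of the errors therefore gives $\varphi'(0)=0$. For $D>0$, (C3) gives $\varphi'(D)\le2LD$, while (C3) and (C4) give

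$$
\varphi'(D)\ge L^{-2}P\{-1\le\varepsilon_2\le\varepsilon_1<\min(\varepsilon_2+D,1)\}\gtrsim\min(D,1).
$$

Negative $D$ is treated by exchanging the labels. Thus $H(D)\lesssim\varphi(D)\le LD^2$, where $H(D)=\min(D^2,|D|)$.

The point $((\Pi_{k_0}g_j)_j,\beta)$ is feasible for (3). Let $v=(v_X,v_Z)$ be a feasible displacement from it, in orthonormal coordinates. Write $D=D_0+D_X+D_Z$, where $D_0$ comes from the approximation error and $D_X,D_Z$ come from $v_X,v_Z$. We have $|D_0|\lesssim k_0^{-p}\lesssim r$ and $|D_X|\lesssim1$. Consequently

$$
(D_X+D_Z)^2\lesssim H(D)+D_0^2+D_Z^4 .
$$

Also $E(D_X+D_Z)^2\gtrsim\|v\|^2$ and $ED_Z^4\lesssim\|v\|^4$. When $\|v\|=o(1)$, the expected loss at $v$ therefore exceeds that at $0$ by at least $c_1\|v\|^2-c_2r^2$. We may take $c_1\le1$.

Put $u=A'r$, and let $\mathcal V$ be the set of feasible $v$ with $\|v\|\le u$ and $\tau\|v_Z\|_1\le u^2$. By symmetrization and contraction (Ledoux and Talagrand 1991), the expected supremum over $\mathcal V$ of the absolute centred empirical loss increment is at most a constant times

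$$
u\sqrt{k_0/n}+(u^2/\tau)\sqrt{\log d/n}\lesssim ur+u^2/A_0 .
$$

The penalty increment is at least $\tau\|v_Z\|_1-2\tau\sqrt s\|v\|$, and $\tau\sqrt s\le A_0r$. By Markov's inequality, with probability at least $1-\alpha/2$, the increment of (3) is at least

$$
c_1u^2-c_2r^2-2A_0ru-c_3\alpha^{-1}(ur+u^2/A_0)
$$

at every $v\in\mathcal V$ for which one of the two defining inequalities is an equality. This is positive if we choose first $A_0$ and then $A'$ large. By convexity, every minimizer lies in $\mathcal V$. Keeping the $s$ largest entries at most doubles the distance to $\beta$. □

**Lemma 2** *Let $(X_i,Z_i,R_i)$ be i.i.d. with $R_i\in\{0,1\}$. Suppose that $P(R=1\mid X,Z)\ge c_0>0$ on an event $\mathcal G$ determined by $(X,Z)$, and that $P(\mathcal G^c\mid X)=o(1)$ uniformly in $X$. If $A=A(p,q,L,c_0)$ is large, then (4) with risk set $\{i:R_i=1\}$ is feasible with probability $1-O(1/n)$, in both versions.*

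*Proof* For a unit vector $v$, write $v^TW=f(X)+b^TZ$. By (C2) and the Cauchy–Schwarz inequality,

$$E\{(v^TW)^2I(\mathcal G^c)\mid X\}=o(1)\{1+f(X)^2\}.$$

Hence $\Sigma=E(RWW^T)$ has eigenvalues of order one. Let $\Gamma$ consist of the $K$ rows of $\Sigma^{-1}$ that correspond to $B$, and define

$$
U_i^\circ=R_i\Gamma W_i=R_i\{a(X_i)+\Gamma_ZZ_i\}.
$$

Here $\|a(x)\|^2\lesssim k$ and $\|\Gamma_Z\|_{\rm op}\lesssim1$. By construction,

$$
EU_i^\circ=0,\qquad EU_i^\circ B(X_i)^T=I,\qquad EU_i^\circ Z_i^T=0 .
$$

Write $\bar E$ for expectation given all the $(X_i,R_i)$. Since $P(R=1\mid X)\gtrsim1$, the vectors $R_iZ_i$ are conditionally sub-Gaussian with bounded norm. Each probabilistic assertion below fails with probability $O(1/n)$.

*The low-dimensional constraints.* Put $V_i=(1,B(X_i)^T)^T$. By (a), $\|\sum_iV_iV_i^T\|_{\rm op}\lesssim n$, and we work on this event. It implies that $\sum_i\{v^Ta(X_i)\}^2\lesssim n$ for every unit $v$. Since $\Gamma_ZZ_i$ is sub-Gaussian in $\mathbb R^K$, covering the sphere gives

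$$
\|U^\circ\|_{\rm op}\lesssim\sqrt n,\qquad \max_i\|U_i^\circ\|^2\lesssim k+\log n .
$$

Inequality (a) applies to $(\bar EU_i^\circ)V_i^T$. For fixed unit vectors $v,v'$, the sum $\sum_iv^T(U_i^\circ-\bar EU_i^\circ)V_i^Tv'$ is conditionally sub-Gaussian with variance proxy $O(n)$. Covering both spheres yields

$$
\Big\|n^{-1}\sum_iU_i^\circ V_i^T-(0,I)\Big\|_{\rm op}\lesssim\omega_0. \tag{7}
$$

*The constraint on $\mathbf Z$.* Write $U_i^\circ Z_i^T=G_i+\xi_i$, where $G_i=\bar E(U_i^\circ Z_i^T)$. The matrix $G_i$ is the sum of a rank-one matrix of norm $O(\sqrt k)$ and a matrix with $K$ rows and bounded operator norm. Thus $\|G_i\|_F^2\lesssim k$. As $EG_i=0$, (b) gives $\|n^{-1}\sum_iG_i\|_{\rm op}\lesssim\omega_0$.

For $\mathcal I\subset\{1,\dots,n\}$, put $\Xi_{\mathcal I}=n^{-1}\sum_{i\in\mathcal I}\xi_i$, and let $\Xi$ be the full average. For unit $v,b$, the variable $v^T\xi_ib$ is the sum of two conditionally centred terms. One is sub-Gaussian with norm $O(|v^Ta(X_i)|)$, and the other is sub-exponential with bounded norm. Hence, in conditional $L^x$ norm,

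$$
\|v^T\Xi_{\mathcal I}b\|_{L^x}\lesssim\sqrt{x/n}\qquad(1\le x\le n). \tag{8}
$$

Take $x$ to be a large multiple of $k+s\log d$. Markov's inequality and a covering of the unit vectors $v$ and the $2s$-sparse unit vectors $b$ show that $\Xi\in\mathcal K_{\rm stat}(c\,\omega)$ in the first version.

For the second version, decompose

$$
\Xi^T\Xi=n^{-2}\sum_i\xi_i^T\xi_i+n^{-2}\sum_{i\ne i'}\xi_i^T\xi_{i'} . \tag{9}
$$

The last term is four times the average of $\Xi_{\mathcal I}^T\Xi_{\mathcal I^c}$ over all subsets $\mathcal I$. For fixed $\mathcal I$ the two factors are conditionally independent. By (8) and covering, the Euclidean norm of a column of $\Xi_{\mathcal I^c}$ has $L^x$ norm $O(\sqrt{(k+x)/n})$ for $x+K\le n$. Applying (8) given that column, and then the triangle inequality over $\mathcal I$, we see that each entry of the last term has $L^x$ norm $O(\sqrt{x(k+x)}/n)$. With $x=4\log d$, Markov's inequality and a union bound make all these entries

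$$O(\sqrt k\log d/n)=O(\omega^2/s).$$

For the first term of (9), use $\xi_i^T\xi_i\preceq2\|U_i^\circ\|^2Z_iZ_i^T+2\|G_i\|_{\rm op}^2I$. We have $n^{-1}\sum_iZ_iZ_i^T\preceq L^2I+\Upsilon'$, where the entries of $\Upsilon'$ are $O(\sqrt{\log d/n})$. The first term is therefore dominated by a constant times $n^{-1}(k+\log n)\{(L^2+1)I+\Upsilon'\}$. Now $(k+\log n)/n\lesssim\omega^2$, and

$$
\frac{k+\log n}{n}\sqrt{\frac{\log d}{n}}\lesssim\frac{\sqrt k\log d}{n}\le\frac{\omega^2}{s}.
$$

Thus $\Xi\in\mathcal K_{\rm poly}(c\,\omega)$. Both sets $\mathcal K(\omega)$ contain every matrix of operator norm at most $\omega$, and both satisfy $\mathcal K(\omega)+\mathcal K(\omega)\subset\mathcal K(2\omega)$. Hence $U^{\circ T}\mathbf Z/n\in\mathcal K(c\,\omega)$ in either version.

*Centring.* Let $\bar u$ and $\bar R$ be the averages of the $U_i^\circ$ and the $R_i$. Then $\bar R\gtrsim1$, and $\|\bar u\|\lesssim\omega_0$ by (7). Put $U_i=U_i^\circ-R_i\bar u/\bar R$. This is an orthogonal projection of the columns of $U^\circ$. It gives $U^T\mathbf1=0$ and does not increase the operator norm.

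It changes $U^{\circ T}\mathbf B/n$ by a matrix of norm $O(\omega_0)$. It changes $U^{\circ T}\mathbf Z/n$ by $-\bar u\bar z^T/\bar R$, where $\bar z=n^{-1}\sum_iR_iZ_i$. Write $\bar z=E(RZ)+\tilde z$. Then $\|E(RZ)\|\lesssim1$ and $\|\tilde z\|_\infty^2\lesssim\log d/n\le1/s$. Since $\bar z\bar z^T\preceq cI+2\tilde z\tilde z^T$, this change belongs to $\mathcal K_{\rm poly}(c\,\omega_0)$, and hence to $\mathcal K(c'\omega)$ in both versions. All the constraints in (4) now hold for large $A$. □

**Lemma 3** *Let $\hat\theta=\Pi_m\hat\theta$ and an $s$-sparse $\hat\beta$ be nonrandom. Suppose that $\|\hat\beta-\beta\|=O(r)$ and $e:=\|\hat\theta-\Pi_m\theta\|=O(\sqrt\rho)$. Then*

$$
\tilde\theta=\theta+b-N/\hat\Lambda,\qquad \|b\|=O_P(\rho+\sqrt m\,e^2),
$$

*where $E(v^TN)^2\lesssim\|v\|^2/n$ for every fixed $v$.*

*Proof* Let $\Delta=\eta(X,Z)-\hat\theta^TB(X)-\hat\beta^TZ$. It is the sum of three terms:

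- the approximation error at resolution $m$, which is uniformly $O(\sqrt\rho)$;
- a function of $X$ with $L^2$ norm $O(e)$ and supremum norm $O(\sqrt m\,e)=o(1)$;
- the term $(\beta-\hat\beta)^TZ$, which is conditionally sub-Gaussian with norm $O(r)$.

By (6), the event $\mathcal A=\{\max_i|\Delta_i|\le1\}$ has probability tending to one, and

$$
E|\Delta|\lesssim\sqrt\rho,\qquad (E\Delta^4)^{1/2}\lesssim\rho+\sqrt m\,e^2 . \tag{10}
$$

If $t\le0$ and $|\Delta|\le1$, then $R(t)=1$ whenever $\varepsilon\ge1$ and $C\ge\eta+1$. Lemma 2 therefore applies with $\mathcal G=\{|\Delta|\le1\}$, uniformly in $t\le0$. Let $\mathcal T$ be the set of $t\le0$ at which (4) is infeasible. Fubini's theorem gives

$$
E\int_{\mathcal T}|\lambda'(t)|\,dt=O(1/n). \tag{11}
$$

Use the filtration generated by all covariates and censoring times in the block and the counting processes $\delta_iI(\hat e_i\le t)$. By (C3), these processes have intensities $R_i(t)\lambda(t-\Delta_i)$, and $U(t)$ is predictable. On $\mathcal A$, which is determined by the covariates, we have

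$$
\frac1n\sum_i\delta_iw(\hat e_i)U_i(\hat e_i)=N+\frac1n\int_{-\infty}^0w(t)\sum_iU_i(t)\lambda(t-\Delta_i)\,dt, \tag{12}
$$

where $N$ is the terminal value of a martingale. Put $N=0$ outside $\mathcal A$. The predictable variation formula (Fleming and Harrington 1991), the bound $\|U(t)\|_{\rm op}\le A\sqrt n$ and (C3) give $E(v^TN)^2\lesssim\|v\|^2/n$.

On $\mathcal A$,

$$
\lambda(t-\Delta_i)=\lambda(t)-\lambda'(t)\Delta_i+O\{\Delta_i^2/(1+t^2)\}.
$$

The constant term drops out of (12), because $U^T\mathbf1=0$. The remainder contributes a vector of norm at most a constant times $(n^{-1}\sum_i\Delta_i^4)^{1/2}$, which is $O_P(\rho+\sqrt m\,e^2)$ by (10).

For the linear term, write

$$\Delta_i=(\theta-\hat\theta)^TB(X_i)+(\beta-\hat\beta)^TZ_i+O(k^{-p}).$$

Here $\|\theta-\hat\theta\|\lesssim\sqrt\rho$, and $\beta-\hat\beta$ is $2s$-sparse. For $t\notin\mathcal T$, (4) and (6) give

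$$
\Big\|n^{-1}\sum_iU_i(t)\Delta_i-(\theta-\hat\theta)\Big\|\lesssim\omega_0\sqrt\rho+\omega r+k^{-p}\lesssim\rho .
$$

Integration by parts gives $\int w\lambda'=\Lambda_0$, where $\Lambda_0=\int_{-1}^0\lambda\ge1/L$. Together with (11), this shows that (12) equals

$$
N-\Lambda_0(\theta-\hat\theta)+O_P(\rho+\sqrt m\,e^2). \tag{13}
$$

Finally, with probability tending to one, all risk sets at times $t\le0$ have size at least $cn$. Stop the Nelson–Aalen sum in (5) when this first fails. On $\mathcal A$ its martingale part has variance $O(1/n)$. If it is not stopped, its compensator differs from $\Lambda_0$ by $O(n^{-1}\sum_i|\Delta_i|)$. Hence $\hat\Lambda-\Lambda_0=O_P(\sqrt\rho)$ by (10), and $(\Lambda_0/\hat\Lambda-1)(\theta-\hat\theta)=O_P(\rho)$. Substituting (13) into (5) proves the lemma. □

**Proof of Theorem 1.** Condition on the event in Lemma 1. Let $e_l$ be the value of $\|\hat\theta-\Pi_m\theta\|$ after $l$ updates, so that $e_0\lesssim r\lesssim\sqrt\rho$. Apply Lemma 3 conditionally on the preceding blocks. Since $E\|\Pi_mN\|^2\lesssim m/n$, induction gives $e_l=O_P(\sqrt\rho)$ and

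$$
e_{l+1}=O_P\big(\rho+\sqrt m\,e_l^2+\sqrt{m/n}\big).
$$

Put $x_l=\sqrt m\,e_l$ and $y=\sqrt m\,\rho$. Then $y\to0$, and $m^2/n\asymp k/n\lesssim\rho\le y$. Therefore

$$
x_{l+1}=O_P(x_l^2+\sqrt y),\qquad x_0\lesssim\rho^{1/2-1/(4p)} .
$$

The choice of $J$ yields $x_J=O_P(\sqrt\rho+\sqrt y)=O_P(\sqrt y)$, that is, $\sqrt m\,e_J^2=O_P(\rho)$.

On the last two blocks we thus have

$$\tilde\theta^h=\theta+b^h-N^h/\hat\Lambda^h,\qquad \|b^h\|=O_P(\rho),\qquad h\in\{a,b\}.$$

These two blocks are independent given the earlier ones, and $1/\hat\Lambda^h\le2L$. Let $P$ be $P_j$ or $P_j^\perp$, and put $\nu=\|P\theta\|$. Conditioning on block $b$ and using the variance bound for $N^a$, we get

$$
\langle N^a,P(\theta+b^b)\rangle=O_P\{(\nu+\rho)/\sqrt n\},\qquad \langle N^a,PN^b\rangle=O_P(\sqrt k/n).
$$

The first bound also holds with the blocks exchanged. By (6),

$$\langle P\tilde\theta^a,P\tilde\theta^b\rangle=\nu^2+O_P(\nu\rho+\rho^2).$$

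For real $Q$ we have $|Q_+^{1/2}-\nu|\le\min\{|Q-\nu^2|/\nu,\ |Q-\nu^2|^{1/2}\}$. So each estimator in Step 3 is within $O_P(\rho)$ of its $\nu$. In turn, $\nu$ is within $O(k^{-p})=O(\rho)$ of $\|g_j\|$ or $\nu_j$, respectively. Taking $A_1$ large proves the first assertion. When all the errors are at most $A_1\rho$, the output of Step 3 is $3A_1\rho$-correct. □

For the lower bounds, fix a smooth function $h$ supported in $(0,1)$ with $\int h=\int xh=0$ and $\int h^2=1$. For an integer $k$, now unrelated to the algorithm, put $h_l(x)=\sqrt k\,h(kx-l+1)$ for $l=1,\dots,k$. These functions are orthonormal, have disjoint supports, and are orthogonal to linear functions. The Hölder norm of $\sum_lc_lh_l$ is $O(k^{p+1/2}\max_l|c_l|)$.

Let $P_0$ be the law under which $X$ is uniform, $T\sim N(0,1)$ and $Z\sim N(0,I_d)$ are independent, and $C=\infty$.

**Lemma 4** *Let $X$ be uniform, let $T\sim N(0,1)$ be independent of $X$, and let $C=\infty$. For $S\subset\{1,\dots,d\}$ with $|S|=s$, a number $a$, and $\psi$ in the span of the $h_l$, let*

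$$
Z\mid X,T\ \sim\ N\big(\{aT+\psi(X_1)\}\mathbf 1_S,\ I_d\big).
$$

*Then (2) holds with*

$$
g_1=-\frac{as\,\psi}{1+a^2s},\qquad g_j=0\ \ (j>1),\qquad \beta=\frac{a\mathbf 1_S}{1+a^2s},\qquad \varepsilon\sim N\Big(0,\frac1{1+a^2s}\Big),
$$

*and $\nu_1=\|g_1\|$. This law belongs to $\mathcal M_n$ if $L\ge L_0$, $a^2s\le1$, $s\|\psi\|_\infty^2\le1$, and $g_1$ has Hölder norm at most $L$.*

*Proof* Given $(X,Z)$, the variable $T$ is normal with precision $1+a^2s$ and mean $a\{\mathbf1_S^TZ-s\psi(X_1)\}/(1+a^2s)$. This gives the representation, with $\varepsilon$ independent of $(X,Z)$. Given $X$, the vector $Z$ is normal with mean of norm at most one and covariance eigenvalues in $[1,2]$. The error variance lies in $[1/2,1]$. Conditions (C1)–(C4) follow. □

**Proof of Theorem 2.** A $\rho$-correct output distinguishes $P_0$ from every law in $\mathcal M_n$ with $\nu_1\ge\rho$. Thus $2\mathcal R_n(\rho)\ge1-{\rm TV}$, where TV is the total variation distance between $P_0^n$ and any mixture of samples from such laws. It suffices to treat the two terms of $\rho_{\rm stat}$ separately.

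For the first term, take $k=\lceil n^{2/(4p+1)}\rceil$ and $\rho=cn^{-2p/(4p+1)}$. Modify $P_0$ by adding $g_\sigma(X_1)$ to $T$, where $g_\sigma=\rho k^{-1/2}\sum_l\sigma_lh_l$ and the $\sigma_l$ are independent signs. For small $c$ these laws belong to $\mathcal M_n$, and they have $\nu_1=\rho$. Since $\|g_\sigma\|_\infty\lesssim\rho$, the likelihood ratio of the mixture has second moment

$$
E_{\sigma,\sigma'}\Big(\int e^{g_\sigma g_{\sigma'}}\Big)^n\le e^{O(n\rho^4)}E\exp\Big(\frac{n\rho^2}{k}\sigma^T\sigma'\Big)\le\exp\{o(1)+c^4/2\}.
$$

So TV is as small as we wish when $c$ is small.

For the second term, use Lemma 4 with $k=1$, $\psi=ah$, $a^2=c\log d/n$, and $S$ uniformly distributed. Its conditions hold by (C5), and $\nu_1\asymp cs\log d/n$. The variables $(X_i,T_i)$ have the same law as under $P_0$. With probability tending to one, $\sum_i\{T_i+h(X_{i1})\}^2\le3n$. On this event, the conditional likelihood ratio of $\mathbf Z$ has second moment at most

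$$
E\exp(3c\log d\,|S\cap S'|)\le(1+sd^{3c-1})^s,
$$

where $S'$ is an independent copy of $S$. The inequality is Hoeffding's comparison of sampling without and with replacement. The bound tends to one if $3c<2\epsilon$, so TV tends to zero. □

**Proof of Theorem 3.** We may assume $\zeta\le1/2$. Set

$$
M=\lfloor(n/s)^{4/(4p+1)}\rfloor,\qquad k=M-1,\qquad \kappa=\lfloor M^{1/2-\zeta/2}\rfloor,\qquad \mu=1/\log n .
$$

Then $M$ and $d$ are polynomially related, $\kappa=o(\sqrt M)$, $s=o(\sqrt d)$ and $M\log n=o(n)$. We transform an instance of ${\rm BPC}(M,d,\kappa,s)$ into a survival data set in three steps. Under the alternative, $\mathcal I$ and $S$ denote the planted rows and columns.

*Step 1.* Let $\phi$ be the standard normal density. Replace each entry 1 by a draw from $N(\mu,1)$. Replace each entry 0 by a draw from the density proportional to $\{2\phi(x)-\phi(x-\mu)\}_+$. The latter is sampled by rejection from $\phi$, with acceptance probability at least $1/2$, and we stop after $n$ attempts.

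The inequality $\phi(x-\mu)>2\phi(x)$ forces $x>(\log2)/\mu$. Hence a fair bit is mapped to within $\exp(-c\log^2n)$ of $N(0,1)$ in total variation. Up to total variation $o(1)$, the resulting matrix $G$ is therefore standard Gaussian noise under the null hypothesis. Under the alternative it is $\mu\mathbf1_{\mathcal I}\mathbf1_S^T$ plus such noise.

*Step 2.* Let $O$ be the orthogonal $M\times M$ discrete cosine matrix. Its first row is constant and its entries are bounded by $\sqrt{2/M}$. Under the alternative, $OG$ equals $y\mathbf1_S^T$ plus standard Gaussian noise, where $y=(y_0,\dots,y_k)^T=\mu O\mathbf1_{\mathcal I}$. We have

$$
y_0=\frac{\mu\kappa}{\sqrt M},\qquad \sum_{l\ge1}y_l^2=\mu^2\kappa\Big(1-\frac\kappa M\Big),\qquad \max_{l\ge1}|y_l|\le\sqrt{\frac\kappa M}. \tag{14}
$$

The last bound holds with probability tending to one over $\mathcal I$. Indeed, each remaining row of $O$ sums to zero, so Hoeffding's inequality for sampling without replacement bounds its failure probability by $2M\exp(-\log^2n/4)$.

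*Step 3.* Draw independent uniform vectors $X_i$ and standard normal variables $T_i$, for $i\le n$. Let $\mathbf H$ be the $n\times M$ matrix with rows

$$
(2\sqrt n)^{-1}\big(T_i,\ h_1(X_{i1}),\dots,h_k(X_{i1})\big).
$$

With probability tending to one, every column has squared norm at most $1/2$, by Bernstein's inequality. The last $k$ columns are orthogonal, so then $\|\mathbf H\|_{\rm op}\le1$. On this event, draw a new $n\times d$ standard Gaussian matrix $G'$ and put

$$
\mathbf Z=\mathbf HOG+(I-\mathbf H\mathbf H^T)^{1/2}G',\qquad Y_i=T_i,\qquad\delta_i=1 .
$$

Outside this event, return an arbitrary data set. All three steps take polynomial time.

Given $\mathbf H$, the noise in $\mathbf Z$ is standard Gaussian. Under the null hypothesis, the output is thus within $o(1)$ of $P_0^n$. Under the alternative, given $(\mathcal I,S)$, it is within $o(1)$ of an i.i.d. sample from the law in Lemma 4 with

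$$
a=\frac{y_0}{2\sqrt n},\qquad \psi=\frac1{2\sqrt n}\sum_{l=1}^ky_lh_l .
$$

We check that this law belongs to $\mathcal M_n$ when (14) holds. We have $a^2s\le s/n\to0$, and

$$
s\|\psi\|_\infty^2\lesssim s\kappa/n\le(s/n)^{1-2/(4p+1)}\to0 .
$$

The Hölder norm of $g_1$ is at most a constant times

$$
\frac sn\cdot\frac{\kappa}{\sqrt M}\cdot M^{p+1/2}\sqrt{\frac\kappa M}\ \le\ \frac sn\,M^{p+1/4-3\zeta/4}\ \le\ M^{-3\zeta/4}\to0 .
$$

Moreover,

$$
\nu_1\asymp as\|\psi\|\asymp\mu^2\,\frac sn\,\frac{\kappa^{3/2}}{\sqrt M}\asymp\frac{M^{-3\zeta/4}}{\log^2n}\Big(\frac sn\Big)^{4p/(4p+1)} .
$$

Since $M\le n$ and $\log d\asymp\log n$, this exceeds $n^{-\zeta}\rho_{\rm poly}$ for large $n$.

Apply the pursuit rule to the constructed data, and declare that a clique is present if $1\in\widehat M_1$. The sum of the two error probabilities is at most $2\mathcal R_n(n^{-\zeta}\rho_{\rm poly})+o(1)$, whose upper limit is less than one. This polynomial-time test solves ${\rm BPC}(M,d,\kappa,s)$, contrary to the conjecture. □
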